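# The exact minimax risk of integrative reduced-rank regression with distinct designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrative reduced-rank methods fit $J$ regressions, each with its own design, assuming that the $p\times J$ coefficient matrix has rank at most $r$. Their benefit is often summarized by the parameter count $r(p+J-r)$, but the theory behind this count is asymptotic and requires $r$ strong factors. We prove that in the Gaussian model the count is exactly the minimax prediction risk over all matrices of rank at most $r$, provided $p+J\ge(2\kappa r)^C$. Here $C$ is an absolute constant and $\kappa$ measures how far the information matrices are from proportional. Some restriction on $\kappa$ is necessary: the count can fail by a constant factor when $\kappa$ is of order $p+J$, although it never fails by more. The proof combines a second-order Stein identity with a reflection of the tangent space and uses no rotational invariance.

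**Keywords:** Cox proportional hazards model, integrative analysis, minimax risk, reduced-rank regression, Stein's identity, weak factors.

# 1 Introduction

In a pan-cancer study, the same $p$ predictors are measured in $J$ populations, each with its own design and regression coefficients. Molstad and Patra (2023) pool the populations by assuming that the coefficient matrix $B=(b_1,\dots,b_J)$ belongs to
$$\mathcal C_r=\{B\in\mathbb R^{p\times J}:\operatorname{rank}(B)\le r\}.$$
This replaces $pJ$ unknowns by
$$d=r(p+J-r).$$
Their Theorem 1 supports this count in large samples. If $B$ is fixed and has rank exactly $r$, the squared error of their estimator in the information metric is asymptotically $\chi^2_d$. The theorem covers neither weak factors nor an overspecified rank, a case they examine by simulation (Web Appendix F.2). They also explain that the theory of Chen and Huang (2012) and She (2017) does not apply when the designs differ (Web Appendix H).

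We ask whether $d$ is a finite-sample guarantee, valid however weak the factors are. Suppose that $y_{(j)}=X_{(j)}b_j+\epsilon_{(j)}$ for $j\in[J]$, with independent standard Gaussian errors, and let $D_j=X_{(j)}^\top X_{(j)}$. The separate least squares estimates form a sufficient statistic
$$Y=B+Z,\qquad\text{the columns of }Z\text{ being independent }\mathrm N_p(0,D_j^{-1}).\tag{1}$$
The same model describes the large-sample distribution of $J$ separate Cox regressions with information matrices $D_j$.

For matrices with columns $a_j$ and $a_j'$, let $\langle A,A'\rangle=\sum_j a_j^\top D_ja_j'$ and $|A|^2=\langle A,A\rangle$. Then $|\widehat B-B|^2$ is the total prediction error, and the minimax risk is
$$R=\inf_{\delta}\sup_{B\in\mathcal C_r}\mathrm E|\delta(Y)-B|^2.\tag{2}$$

The set $\mathcal C_r$ is curved and singular, so there is no general reason for $R$ to equal its dimension. For example, the vectors in $\mathbb R^n$ with one nonzero entry form a one-dimensional set whose minimax risk is about $2\log n$. Distinct designs add a second difficulty. The problem is no longer rotation invariant, so it does not reduce to shrinking singular values.

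# 2 Minimax properties

## 2.1 Main results

We use two assumptions.

**(A1)** The matrices $D_j$ are known and positive definite, and $1\le r<\min(p,J)$.

**(A2)** There are a positive definite $D$ and numbers $c_j>0$ such that $c_jD\preceq D_j\preceq\kappa c_jD$ for all $j\in[J]$.

Assumption **(A2)** allows arbitrarily unequal sample sizes and arbitrarily strong collinearity, as long as the collinearity is shared. The $D_j$ need not commute or follow a random model. Nothing is assumed about the singular values or singular vectors of $B$.

**Theorem 1.** *There is an absolute constant $C$ such that, under **(A1)** and **(A2)**, if $p+J\ge(2\kappa r)^C$, then*
$$R=r(p+J-r),$$
*and the infimum in (2) is attained.*

The ratio $p/J$ is unrestricted, and both $\kappa$ and $r$ may grow polynomially with $p+J$. The next result describes what happens without a restriction on $\kappa$.

**Theorem 2.** *There are absolute constants $c,C>0$ and $J_0\in\mathbb N$ with the following properties.*

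*(i) Under **(A1)** alone, $d\le R\le Cd$. The upper bound holds for rank-constrained least squares.*

*(ii) For every $k\ge1$, there are designs with $r=1$, $p=k+1$ and $J=J_0k$ that satisfy **(A2)** with $\kappa\le C(p+J)$ and have $R\ge(1+c)d$.*

In the rank-one model, then, the count is exact when $\kappa$ is at most a small power of $p+J$. It can be wrong even to first order when $\kappa$ is linear in $p+J$.

Theorem 1 has a consequence for survival data. Let $\bar B_n$ collect the separate maximum partial likelihood estimates from $n$ subjects in total, and let $D_j$ be the limit of $n^{-1}$ times the information in population $j$. Under the usual regularity conditions, $\sqrt n(\bar B_n-B)$ converges in distribution to $Z$ whatever the rank of $B$ (see Molstad and Patra, 2023, Lemma E.2).

**Corollary 1.** *Suppose the $D_j$ satisfy the conditions of Theorem 1, and let $a>0$. There are randomized functions $\widetilde B_n$ of $\bar B_n$ such that*
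$$\limsup_{n\to\infty}\mathrm E\min\{n|\widetilde B_n-B_n|^2,L\}\le(1+a)d$$
*for every $L<\infty$ and every sequence $B_n\in\mathcal C_r$ along which $\sqrt n(\bar B_n-B_n)$ converges in distribution to $Z$.*

The idea behind Theorem 1 is as follows. Let $\omega$ denote the part of the squared error that is normal to an estimated tangent space. Stein's identity, applied to the projection onto that space, bounds the tangential error by about $d+2\omega$. The tangent space is the sum of two nearly orthogonal pieces, one fixing the column space and one fixing the row space. Giving the two pieces opposite signs does not change the error being bounded, but it turns $2\omega$ into $-2\omega$. The total error is then at most about $d-\omega$.

## 2.2 Comparison to earlier work

The order of magnitude of $R$ is known for a common design (Bunea et al., 2011) and under restricted isometry conditions (Candès and Plan, 2011; Rohde and Tsybakov, 2011). Niu et al. (2024) and Cai et al. (2026) give rates for estimating the shared subspace in multi-task models. These results determine rates but not constants.

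When $\kappa=1$, model (1) is matrix denoising in white noise. There Donoho and Gavish (2014) proved $R\ge d-r$. For fixed $r$, the singular value shrinker of Gavish and Donoho (2017) has worst-case limiting loss equal to $d$ to first order. Both arguments use rotational invariance.

With inhomogeneous noise, Behne and Reeves (2022) and Guionnet et al. (2022) compute limiting Bayes risks under specified priors, and these do not bound $R$ from above. Butler and Levit (2007) give small-noise risk expansions on smooth compact manifolds, which cannot cover the singular points of $\mathcal C_r$. Our contribution concerns general distinct designs, for which we know of no earlier result identifying even the leading constant of $R$.

Several tools in the proof are borrowed. Weak side information is a standard device for controlling a posterior distribution (Lelarge and Miolane, 2019; El Alaoui and Montanari, 2022). The extra shrinkage we use when $p$ and $J$ are very different is of the type introduced by Efron and Morris (1972). Srebro et al. (2004) counted sign patterns of low-rank matrices, as we do for Theorem 2(i).

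# 3 Discussion

The exponent $C$ produced by our proof is large. Theorem 1 therefore gives no numerical guarantee at the dimensions analyzed by Molstad and Patra (2023), and the critical growth rate of $\kappa$ remains open.

When all factors are strong, our estimator is rank-constrained least squares with an explicit correction. For weak factors it comes from the minimax theorem, and we have no efficient algorithm for it. We do not treat singular $D_j$, variable selection, or ranks proportional to $p+J$.

# A Proof of Theorem 1

## A.1 Notation

The map $B\mapsto D^{1/2}B\operatorname{diag}(c_j^{1/2})$ preserves $\mathcal C_r$, so we may assume $I\preceq D_j\preceq\kappa I$. Then $\|A\|_F\le|A|\le\sqrt\kappa\|A\|_F$, and $Z$ is standard Gaussian for $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|$ for operator norms, $\|\cdot\|_{\rm HS}$ for Hilbert–Schmidt norms, and $A^+$ for the pseudoinverse.

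Put $N=p+J$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute powers of $2\kappa r$. The constants $C_0,C_1,C_2$ are sufficiently large such powers, chosen in that order. The exponent in Theorem 1 is chosen last, so $N$ exceeds any of these powers as needed.

Let $\mathcal DA=(D_1a_1,\dots,D_Ja_J)$ and $z=\|Z\|+\|\mathcal DZ\|$. The covariances of $Z$ and $\mathcal DZ$ are at most $I$ and $\kappa I$. Gaussian comparison and concentration give, for an absolute constant $C'$,
$$\mathbb P\{z>C'\sqrt\kappa(\sqrt N+x)\}\le e^{-x^2},\qquad x\ge0.\tag{3}$$

Let $\widehat X(y)$ be a nearest point to $y$ in $\mathcal C_r$ for the norm $|\cdot|$. For $X\in\mathcal C_r$ we have $|\widehat X-X|^2\le2\langle y-X,\widehat X-X\rangle$. Since $\widehat X-X$ has rank at most $2r$,
$$|\widehat X(y)-X|\le2\sqrt{2r}\,\|\mathcal D(y-X)\|.\tag{4}$$

Let $U\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{J\times r}$ have rank $r$, and let $P_U,P_V$ be the ordinary projection matrices onto their column spaces. Let $\mathsf P$ and $\mathsf Q$ be the $\langle\cdot,\cdot\rangle$-orthogonal projections onto
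$$\{U\Phi^\top:\Phi\in\mathbb R^{J\times r}\}\quad\text{and}\quad\{\Psi V^\top:\Psi\in\mathbb R^{p\times r}\}.$$
The sum $T$ of these spaces is the tangent space to $\mathcal C_r$ at $UV^\top$ and has dimension $d$. Let $\Pi$ be the orthogonal projection onto $T$.

If a subspace with projection $\mathsf A$ is moved by the linear map $I+s\mathsf L$, the derivative of its projection at $s=0$ is
$$(I-\mathsf A)\mathsf L\mathsf A+\{(I-\mathsf A)\mathsf L\mathsf A\}^*.\tag{5}$$
We write $\dot{\mathsf P}[\Psi]$ and $\dot{\mathsf Q}[\Phi]$ for the derivatives as $U$ and $V$ move in directions $\Psi$ and $\Phi$. They are given by (5) with $\mathsf Lh=\Psi U^+h$ and $\mathsf Lh=hV^{+\top}\Phi^\top$, respectively.

For a field $\Lambda(y)$ of self-adjoint operators and an orthonormal basis $(e_b)$, define
$$\operatorname{div}\Lambda=\sum_b(\partial_b\Lambda)e_b,\qquad\tau(\Lambda)=\sum_{b,c}\langle(\partial_b\Lambda)e_c,(\partial_c\Lambda)e_b\rangle.$$

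Finally, for random $B$, let $Y_t=tB+W_t$, where $W$ is an independent standard Brownian motion for $\langle\cdot,\cdot\rangle$. Put $m(t)=\mathrm E|B-\mathrm E(B\mid Y_t)|^2$, and let $m_S(t)$ be the same quantity when a side variable $S$ is also observed. The Bayes risk in (1) is $m(1)$. By the minimax theorem, the minimax risk over any parameter set equals the supremum of $m(1)$ over finitely supported priors on that set (Johnstone, 2019, Theorem 4.12).

## A.2 Main argument

We establish three results, using the lemmas in Section C.

**(R1)** $R\ge d$.

**(R2)** There is an estimator $\delta_1$ with $\mathrm E|\delta_1-B|^4\lesssim N^2$ on $\mathcal C_r$ such that, whenever $B\in\mathcal C_r$ and $\theta=\sigma_r(B)$ satisfies $\theta^2\ge C_1N$,
$$\mathrm E|\delta_1-B|^2\le d-N^2/(C_1\theta^2).$$

**(R3)** There is an estimator $\delta_2$ with $\mathrm E|\delta_2-B|^2\le d-N/C_2$ for all $B\in\mathcal C_r$ with $\sigma_r(B)^2\le16C_1N$.

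To deduce the theorem, first project $\delta_2$ onto the ball of radius $C_0\sqrt N$ about $\widehat X(Y)$. This does not increase the loss when the ball contains $B$. By (3) and (4), it adds at most one to the risk and ensures $\mathrm E|\delta_2-B|^4\lesssim N^2$ throughout $\mathcal C_r$.

Let $\theta_0^2=C_1N$, write $[x]_0^1$ for $x$ truncated to $[0,1]$, and set
$$\delta=w\delta_1+(1-w)\delta_2,\qquad w=[\sigma_r(Y)/\theta_0-2]_0^1.$$
By convexity, the loss of $\delta$ is at most $w|\delta_1-B|^2+(1-w)|\delta_2-B|^2$. There are three cases for $\theta=\sigma_r(B)$.

- If $\theta\ge4\theta_0$, then $w=1$ unless $z>\theta/4$. By (3) and Cauchy–Schwarz, this event contributes $O(N/\theta^2)$, which is below the margin in **(R2)**.
- If $\theta\le\theta_0$, then $w=0$ unless $z>\theta_0$. This event contributes $O(1)$, which is below the margin in **(R3)**.
- Otherwise, both risks are below $d$ by a margin $\gtrsim N$. The Gaussian Poincaré inequality gives $\operatorname{Var}(w)\le\theta_0^{-2}$, so replacing $w$ by $\mathrm Ew$ changes the bound by $O(\sqrt N)$.

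Thus $\delta$ has risk at most $d$ on $\mathcal C_r$. Together with **(R1)**, this proves the theorem.

**Proof of (R1).**

Fix $X$ of rank $r$, with tangent space $T$. The distance from any $h\in T$ to $\mathcal C_r-sX$ tends to zero as $s\to\infty$. The Bayes risk of a finitely supported prior is translation invariant and continuous in the support points. Hence $R$ is at least the minimax risk over the linear space $T$, which is $d$. This argument uses only **(A1)**.

**Proof of (R2).**

*Step 1: the reflected projection.* Let $X=U\Sigma V^\top$ be the thin singular value decomposition of a matrix of rank $r$. In Steps 1 and 2, $\theta=\sigma_r(X)$. Define
$$\Lambda=2\mathsf P-\Pi,\qquad\text{so that}\quad\Lambda^2=\Pi.$$
When $X$ moves in a direction $g\in T$, formula (5) applies to $\mathsf P$ with $\mathsf Lh=gX^+h$ and to $\Pi$ with $\mathsf Lh=gX^+h+hX^+g$. In particular, $\|\dot\Lambda[g]\|\lesssim|g|/\theta$.

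Let $g,g'$ be independent standard Gaussian vectors in $T$, and put $\omega(X)=\mathrm E|gX^+g'|^2$. We claim that
$$
\begin{gathered}
\mathrm E\langle\dot\Lambda[g]g',\dot\Lambda[g']g\rangle=-2\omega(X)+O(N^{3/2}/\theta^2),\\
\mathrm E|gX^+g|^2=\omega(X)+O(N/\theta^2),\qquad\omega(X)\ge pJ/(\kappa\theta)^2.
\end{gathered}\tag{6}
$$

Set $\Psi=gV\Sigma^{-1}$ and $\Phi=g^\top U$, and define $\Psi',\Phi'$ from $g'$. Then $gX^+g'=\Psi\Phi'^\top$. In Frobenius-orthonormal coordinates on $T$, the covariance of $g$ lies between $I/\kappa$ and $I$. This gives the lower bound on $\omega(X)$. It also shows that the covariances of $\Psi$ and $\Phi$ have norms at most $\theta^{-2}$ and $1$, and that $\|\operatorname{Cov}(\Psi,\Phi)\|_{\rm HS}^2\lesssim N/\theta^2$.

Write $\approx$ for equality up to an error with second moment $O(N/\theta^2)$. We have
$$\mathsf Pg'=P_Ug'+\mathsf P\mathsf Q(g'-P_Ug'),$$
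and the last term has second moment $O(1)$ by Lemma C.3(a). Lemma C.3(c) therefore gives $\dot{\mathsf P}[\Psi]g'\approx\Psi\Phi'^\top$. By Lemma C.3(a,b), $\Pi(\Psi\Phi'^\top)\approx0$, so $\dot\Pi[g]g'\approx\Psi\Phi'^\top+\Psi'\Phi^\top$. Consequently,
$$\dot\Lambda[g]g'\approx\Psi\Phi'^\top-\Psi'\Phi^\top.$$
The right side changes sign when $g$ and $g'$ are exchanged, and its second moment is $O(N^2/\theta^2)$. Cauchy–Schwarz and Lemma C.3(d) prove the first claim in (6). The second follows from Lemma C.3(d) and Wick's formula,
$$\mathrm E|\Psi\Phi^\top|^2=|\mathrm E\Psi\Phi^\top|^2+\mathrm E|\Psi\Phi'^\top|^2+\mathrm E\langle\Psi\Phi'^\top,\Psi'\Phi^\top\rangle.$$

*Step 2: unbalanced dimensions.* Let $\xi(X)=\gamma\mathcal D^{-1}X^{+\top}$. We choose $\gamma$, independent of $X$ and with $|\gamma|\le N$, so that
$$\omega(X)+2\mathrm E\langle\dot\xi[g],\Lambda g\rangle-|\xi|^2\gtrsim N^2/\theta^2.\tag{7}$$
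If $\min(p,J)>N/(10\kappa r)$, take $\gamma=0$ and use (6).

Otherwise, differentiating the pseudoinverse gives $\langle\dot\xi[h],h\rangle=\gamma q(h)$ for $h\in T$, where
$$q(h)=\|(I-P_U)hX^+\|_F^2+\|X^+h(I-P_V)\|_F^2-\operatorname{tr}\{(hX^+)^2\}.$$
Here $|q(h)|\le|h|^2/\theta^2$, and the trace of $q$ on $T$ is
$$\mathrm Eq(g)\ge\{(N-2r)/\kappa-r^2\}/\theta^2.$$
The expectation in (7) is $\gamma$ times the difference between the traces of $q$ on the ranges of $\mathsf P$ and $\Pi-\mathsf P$. These ranges have dimensions at most $rJ$ and $rp$. The difference is therefore at least $N/(2\kappa\theta^2)$ if $p\le J$, and at most $-N/(2\kappa\theta^2)$ if $p>J$. Since $|\xi|^2\le\gamma^2r/\theta^2$, the choice $\gamma=\pm N/(2\kappa r)$ with the matching sign gives (7).

*Step 3: smoothness of least squares.* Define
$$\zeta(y)=\min_{X\in\mathcal C_r}\{\|y-X\|+\|\mathcal D(y-X)\|\},\qquad\Omega=\{y:\sigma_r(y)>C_0(\zeta(y)+\sqrt N)\}.$$
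Let $y\in\Omega$ and let $X$ be a nearest point to $y$. By (4), $X$ is within $O(\zeta)$ of a minimizer in the definition of $\zeta$. Hence $\sigma_r(X)\ge\sigma_r(y)/2$ and $\|\mathcal D(y-X)\|\lesssim\zeta$.

If $X'=X+\Delta\in\mathcal C_r$ and $|\Delta|\le\sigma_r(X)/2$, the Schur complement of $U^\top X'V$ vanishes. That is,
$$(I-P_U)X'(I-P_V)=(I-P_U)\Delta V(U^\top X'V)^{-1}U^\top\Delta(I-P_V).\tag{8}$$
This matrix has nuclear norm at most $2|\Delta|^2/\sigma_r(X)$, and the rest of $\Delta$ lies in $T$. Since $y-X$ is orthogonal to $T$, it follows that $|y-X'|^2-|y-X|^2\ge|\Delta|^2/2$. Any two nearest points are within $O(\zeta)$ of each other, so the nearest point is unique.

By the implicit function theorem, $\widehat X$ is smooth on $\Omega$. Its derivative is $\mathsf J=(I-\mathsf A)^{-1}\Pi$, where $\mathsf A$ is the operator on $T$ with $\langle\mathsf Ag,h\rangle=\langle y-X,gX^+h+hX^+g\rangle$. Thus
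$$\mathsf J=\mathsf J\Pi,\qquad\|\mathsf J-\Pi\|\lesssim\zeta(y)/\sigma_r(y).\tag{9}$$

Regard $\Lambda$, $\Pi$ and $\xi$ as functions of $y\in\Omega$ through $\widehat X(y)$. Define
$$\delta_1=\widehat X-\Lambda(\operatorname{div}\Lambda+\xi)\ \text{ on }\Omega,\qquad\delta_1=\widehat X\ \text{ elsewhere}.$$
The correction has norm $O(N/\sigma_r(y))=O(\sqrt N)$. The fourth moment bound now follows from (3) and (4).

*Step 4: the risk.* Let $\theta=\sigma_r(B)$ with $\theta^2\ge C_1N$. On $\Omega$ we have $\widehat X=\Pi Y$, so
$$\delta_1-B=\Lambda(\Lambda Z-\operatorname{div}\Lambda-\xi)-(I-\Pi)B.$$
The two terms are orthogonal, which gives
$$|\delta_1-B|^2\le|\Lambda Z-\operatorname{div}\Lambda-\xi|^2+|(I-\Pi)B|^2.\tag{10}$$

To apply Lemma C.1, multiply $\Lambda$ and $\xi$ by $\chi=[\sigma_r(y)/\{C_0(\zeta(y)+\sqrt N)\}-2]_0^1$. This makes them globally bounded and Lipschitz, with constants polynomial in $N$. On the event $\mathcal E=\{z\le\theta/(10C_0)\}$, we have $\chi=1$ near $Y$. By (3), $\mathbb P(\mathcal E^c)\lesssim\theta^{-q}$ for each fixed $q$. Since $\theta^2\ge N$, the event $\mathcal E^c$ contributes $O(\theta^{-2})$ to each expectation below.

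We now work on $\mathcal E$, where $\zeta(Y)\le z$ and $\Delta=B-\widehat X$ satisfies $|\Delta|\lesssim z$. Because $\mathsf J$ vanishes on the normal space, only tangent basis vectors contribute to $\tau$. With expectations taken over the auxiliary vectors $g,g'$ only,
$$\tau(\Lambda)=\mathrm E\langle\dot\Lambda[\mathsf Jg]g',\dot\Lambda[\mathsf Jg']g\rangle,\qquad\sum_b\langle\partial_b\xi,\Lambda e_b\rangle=\mathrm E\langle\dot\xi[\mathsf Jg],\Lambda g\rangle.$$
By (9), deleting $\mathsf J$ changes each quantity by $O(N^2z/\theta^3)$.

Let $\Pi_B$ be the tangent projection at $B$. The usual perturbation bounds for matrices of equal rank give
$$\|\Pi-\Pi_B\|\lesssim z/\theta,\qquad\|\widehat X^+-B^+\|\lesssim z/\theta^2.$$
Couple the Gaussian vectors in the two tangent spaces by projecting common ones. Since $\Pi-\Pi_B$ has rank at most $2d$, this gives $\omega(\widehat X)=\omega(B)+O(N^2z/\theta^3)$. Lemma C.1, (6) and (7) therefore bound the expected first term in (10) by
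$$d-\omega(B)-\frac{N^2}{C_0\theta^2}+O\Big(\frac{N^{3/2}}{\theta^2}+\frac{N^{5/2}}{\theta^3}\Big).\tag{11}$$

For the second term, (8) gives $|(I-\Pi)B|\le|\Delta\widehat X^+\Delta|+O(z^3/\theta^2)$. Also $\Pi\Delta=-\Pi Z$ and $|(I-\Pi)\Delta|\lesssim z^2/\theta$. The range of $\Pi-\Pi_B$ consists of matrices of rank at most $4r$, so $|(\Pi-\Pi_B)Z|\lesssim z^2/\theta$. Hence $\Delta=-g_0+O(z^2/\theta)$, where $g_0=\Pi_BZ$ and $|g_0|\lesssim z$. It follows that
$$|(I-\Pi)B|^2\le|g_0B^+g_0|^2+O(z^5/\theta^3).$$
By (6), its expectation is at most $\omega(B)+O(N/\theta^2+N^{5/2}/\theta^3)$. Adding (11) proves **(R2)** once $C_1$ and then $N$ are large enough.

**Proof of (R3).**

*Step 1: localization.* Let $B$ have a finitely supported prior on $\mathcal C_r$. Put $\varepsilon=N^{-c}$, where the absolute constant $c>0$ is small enough that both bounds in Lemma C.4(i) are $O(\varepsilon^2N)$.

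Let $Y^0=B+Z^0/\sqrt\varepsilon$ with an independent copy $Z^0$ of $Z$. Observing $(Y^0,Y_t)$ is equivalent to observing $Y_{\varepsilon+t}$. Put
$$B_0=\widehat X(Y^0),\qquad\mathcal G=\{|B-B_0|\le C_0\sqrt{N/\varepsilon}\}.$$
By (3) and (4), $\mathrm E(|B-B_0|^2;\mathcal G^c)\le1$.

Condition on $(Y^0,\mathbf 1_{\mathcal G})$. On $\mathcal G$, apply Lemma C.4 to the conditional prior. On $\mathcal G^c$, set $m^\sharp=e=0$. Average these functions and keep their names. The inequalities in Lemma C.4(iii) are linear, so they persist, as does $m^\sharp\le m+\varepsilon^2N$.

Apply Lemma C.2 conditionally on $Y^0$, with side information $(\mathbf 1_{\mathcal G},S)$. Since $m$ is nonincreasing,
$$m(1)\le\frac1\varepsilon\int_{1-2\varepsilon}^{1-\varepsilon}m(\varepsilon+t)\,dt\le\frac1\varepsilon\int_{1-2\varepsilon}^{1-\varepsilon}\frac{d+2r^2-G(t)}t\,dt+O(\varepsilon N).\tag{12}$$
Using $G\ge-e$, we conclude that every finitely supported prior on $\mathcal C_r$ satisfies
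$$m(1)\le d+O(\varepsilon N).\tag{13}$$

*Step 2: a margin at low precision.* Suppose now that $\sigma_r(B)^2\le KN$ almost surely, where $K=16C_1$. Write $B=B'+\Delta$, where $\Delta$ is the $r$th singular component. Then $B'\in\mathcal C_{r-1}$ and $|\Delta|^2\le\kappa KN$.

The parameter count at rank $r-1$ is $d-(N-2r+1)$. By (13) and scaling, $B'$ can be estimated from $B'+\sqrt v\,Z$ with Bayes risk at most $v(d-N/2)$. This is trivial when $r=1$.

Set $a=1/(16r)$ and $s_0=1/(528r\kappa K)$. Let $S'=\Delta+\sqrt{a/s_0}\,Z'$, with $Z'$ another independent copy of $Z$. Then $I(B;S')\le8rs_0\kappa KN$. For $t\in[s_0,2s_0]$, the variable $Y_t/t-S'$ equals $B'$ plus independent noise of variance at most $(1+2a)/t$. Therefore
$$t\,m_{S'}(t)\le(1+a)(1+2a)(d-N/2)+(1+a^{-1})t\kappa KN\le d-N/4+34rs_0\kappa KN.$$
By Lemma C.2, some $s\in[s_0,2s_0]$ satisfies $s\{m(s)-m_{S'}(s)\}\le4I(B;S')$. For this $s$ we have $s\,m(s)\le d-N/8$, and hence $G(s)\ge N/16$.

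*Step 3: propagation of the margin.* Lemma C.4(iii) gives $(t^3G)'\ge-2e$ on $(0,1]$. Integrating from $s$ yields
$$G(t)/t\ge s_0^3N/16-O(\varepsilon^2N),\qquad t\in[1/2,1].$$
Substituting in (12) gives $m(1)\le d-s_0^3N/16+O(N^{1-c})\le d-2N/C_2$. The minimax theorem now proves **(R3)**. $\square$

# B Proof of Theorem 2 and Corollary 1

## B.1 Proof of Theorem 2

**Part (i).** The lower bound is **(R1)**. For the upper bound, let $\mathcal A=\{A\in\mathcal C_{2r}:|A|=1\}$ and take $M$ points of $\mathcal A$ that are $\epsilon$-separated, with $\epsilon\le1$.

A random Gaussian hyperplane separates any two of these points with probability at least $\epsilon/\pi$. Put $q=2rN$ and $n=q+\lceil2\pi\log M/\epsilon\rceil$. By a union bound, some $n$ hyperplanes assign distinct sign patterns to all $M$ points.

Write $A=UV^\top$ with factors having $2r$ columns. The patterns are then those of $n$ quadratic polynomials in $q$ variables, so there are at most $(8en/q)^q$ of them (Warren, 1968). It follows that $\log M\le C'q\log(C'/\epsilon)$ for an absolute $C'$. Dudley's inequality and Gaussian concentration bound $\mathrm E\sup_{\mathcal A}\langle Z,A\rangle^2$ by an absolute multiple of $q\le4d$. Finally, $|\widehat X(Y)-B|\le2\sup_{\mathcal A}\langle Z,A\rangle$.

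**Part (ii).** Index the predictors by $0,\dots,k$ and the populations by $(l,i)\in[k]\times[J_0]$. Define
$$b^\top D_{(l,i)}b=b_0^2+w^{-2}(b_l-ib_0)^2+\kappa_0^{-1}\sum_{l'\ne0,l}b_{l'}^2.$$
Consider $B=uv^\top$ with $u=(1,\theta_1,\dots,\theta_k)^\top$. The first two standardized coordinates of column $(l,i)$ are
$$x_{li}=v_{li},\qquad x'_{li}=v_{li}(\theta_l-i)/w.$$

We first construct a prior for one group and drop the index $l$. Let $x$ have a single entry equal to $2$, at a uniformly random position $i_*$, and zeros elsewhere. As $J_0\to\infty$, the posterior probability of $i_*$ tends to zero in probability, so the Bayes risk tends to $4$. Fix $J_0$ for which it exceeds $3$. Independently, give $x'$ a finitely supported prior with Bayes risk above $J_0-1/2$.

Each support point is a limit, as $w\to0$, of points in the model. To see this, take
$$\theta=i_*+wx'_{i_*}/2,\qquad v_{i_*}=2,\qquad v_i=wx'_i/(\theta-i)\quad(i\ne i_*).$$
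By continuity, we can fix $w>0$, $\lambda\in(0,1)$ and a finitely supported prior on $(\theta,v)$ whose error function for $(x,x')$ satisfies $t\,m(t)\ge J_0+3/2$ on $[1,1+\lambda]$.

Use this prior independently in the $k$ groups. The remaining standardized coordinates have total squared norm at most an absolute multiple of $k^2/\kappa_0$. Let $S$ be their observation at precision $2$. Taking $\kappa_0$ to be a large absolute multiple of $k$ ensures $I(B;S)\le\lambda k/16$.

Apply Lemma C.2 to the vector of all $x_{li}$ and $x'_{li}$. It gives a $t\in[1,1+\lambda]$ with $t\,m_S(t)\ge k(J_0+5/4)$. The prior of $\sqrt t\,B$ has Bayes risk at least this large in (1), whereas $d=k(J_0+1)$. Finally, **(A2)** holds with $\kappa$ an absolute multiple of $\kappa_0$. $\square$

## B.2 Proof of Corollary 1

Let $\delta$ attain (2), and put $\delta_a(y)=\sqrt{1+a}\,\delta(y/\sqrt{1+a})$. With an independent copy $Z'$ of $Z$, define
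$$\widetilde B_n=n^{-1/2}\delta_a(\sqrt n\bar B_n+\sqrt aZ').$$
Convolution with a Gaussian density turns weak convergence into convergence in total variation. Thus $\sqrt n(\bar B_n-B_n)+\sqrt aZ'$ converges in total variation to $\sqrt{1+a}\,Z$. Under this limiting noise, $\delta_a$ has risk at most $(1+a)d$ at $\sqrt nB_n\in\mathcal C_r$. The truncated loss is bounded by $L$, so the conclusion follows. $\square$

# C Auxiliary lemmas

The first two lemmas record known identities. The third is where the block diagonal form of the information enters, and the fourth handles weak factors.

**Lemma C.1.** *Let $\Lambda(y)$ be a field of self-adjoint operators and $\xi(y)$ a vector field, both bounded and Lipschitz. With all fields evaluated at $Y=B+Z$,*
$$\mathrm E|\Lambda Z-\operatorname{div}\Lambda-\xi|^2=\mathrm E\Big\{\operatorname{tr}\Lambda^2+\tau(\Lambda)-2\sum_b\langle\partial_b\xi,\Lambda e_b\rangle+|\xi|^2\Big\}.$$

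*Proof.* For a Lipschitz vector field $f$, the second-order Stein identity states that
$$\mathrm E(\langle f,Z\rangle-\operatorname{div}f)^2=\mathrm E[|f|^2+\operatorname{tr}\{(\nabla f)^2\}]$$
(Bellec and Zhang, 2021). Sum it over $f=\Lambda e_a$. The cross term with $\xi$ follows from Gaussian integration by parts. $\square$

**Lemma C.2.** *Let $B$ be a finitely supported random vector, and let $(B,S)$ be independent of $W$. Then $m'(t)=-\mathrm E\|\operatorname{Cov}(B\mid Y_t)\|_{\rm HS}^2$, and $I(B;Y_t)\le t\,\mathrm E|B-B_0|^2/2$ for any fixed $B_0$. Moreover, $m\ge m_S$ and*
$$\int_0^\infty\{m(t)-m_S(t)\}\,dt\le2I(B;S).$$

*Proof.* The derivative formula is standard (Payaró and Palomar, 2009). By Guo et al. (2005), $I(B;Y_t)=\frac12\int_0^tm$, which gives the second claim. Applying the same identity conditionally on $S$ gives
$$\tfrac12\int_0^t(m-m_S)=I(B;Y_t)-I(B;Y_t\mid S)=I(S;Y_t)\le I(S;B).\qquad\square$$

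**Lemma C.3.** *Fix $U,V$ of rank $r$. Let $(\Psi,\Phi)$ be centered random matrices of the same sizes as $(U,V)$. Suppose their covariances in Frobenius coordinates have norms at most $\alpha$ and $\beta$, and let $(\Psi',\Phi')$ be an independent copy. For fixed $h\in\mathbb R^{p\times J}$ and fixed $M$ with $r$ columns:*

*(a) $\|\mathsf P\mathsf Q\|_{\rm HS}\le\kappa r$ and $|\Pi h|\le\sqrt\kappa(|\mathsf Ph|+|\mathsf Qh|)$.*

*(b) $\mathrm E|\mathsf P(\Psi M^\top)|^2\lesssim\alpha\|M\|_F^2$ and $\mathrm E|\mathsf Q(M\Phi^\top)|^2\lesssim\beta\|M\|_F^2$.*

*(c) $\mathrm E|\dot{\mathsf P}[\Psi]h-\Psi U^+\mathsf Ph|^2\lesssim\alpha\|U^+\|^2|h|^2$ and $\mathrm E|\dot{\mathsf Q}[\Phi]h-(\mathsf Qh)V^{+\top}\Phi^\top|^2\lesssim\beta\|V^+\|^2|h|^2$.*

*(d) $|\mathrm E\langle\Psi\Phi'^\top,\Psi'\Phi^\top\rangle|+|\mathrm E\Psi\Phi^\top|^2\lesssim\|\operatorname{Cov}(\Psi,\Phi)\|_{\rm HS}^2$.*

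*Proof.* Let $O$, with rows $o_j^\top$, be an orthonormal basis for the columns of $V$. By duality,
$$|\mathsf Ph|\le\|P_U\mathcal Dh\|_F,\qquad|\mathsf Qh|\le\|(\mathcal Dh)O\|_F.\tag{14}$$
Every element in the range of $\mathsf Q$ has the form $AO^\top$ with $\|A\|_F\le|AO^\top|$. The map $A\mapsto P_U\mathcal D(AO^\top)$ has squared Hilbert–Schmidt norm
$$\sum_j\|P_UD_j\|_F^2\|o_j\|^2\le\kappa^2r^2.$$
This proves the first bound in (a). For the second, split a unit vector $g\in T$ as $P_Ug+(I-P_U)g$. The pieces lie in the ranges of $\mathsf P$ and $\mathsf Q$ and have norms at most $\sqrt\kappa$.

For (b), apply (a) with a row or column space containing the columns of $M$.

For (c), use (5). The first error is $-\mathsf P(\Psi U^+\mathsf Ph)$ plus the adjoint term. Part (b) controls the former. By duality, the latter has norm at most $\|U^+\|\,\|\Psi^\top\mathcal D(I-\mathsf P)h\|_F$, and $\mathrm E\|\Psi^\top A\|_F^2\le r\alpha\|A\|_F^2$ for fixed $A$. For $\mathsf Q$, the adjoint term has norm at most $\|V^+\|\,\|\{\mathcal D(I-\mathsf Q)h\}\Phi\|_F$, and the argument is the same.

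For (d), let $\psi_k$ be the columns of $\Psi$ and put $c_{jkl}=\mathrm E(\psi_k\Phi_{jl})$. The first expectation is $\sum_{j,k,l}c_{jkl}^\top D_jc_{jlk}$, and column $j$ of $\mathrm E\Psi\Phi^\top$ is $\sum_kc_{jkk}$. Apply Cauchy–Schwarz. $\square$

**Lemma C.4.** *Let $0<\varepsilon\le1/4$ and $B_0\in\mathcal C_r$. Let $B\in\mathcal C_r$ be finitely supported, with $|B-B_0|\le C_0\sqrt{N/\varepsilon}$. There are a side variable $S$ and nonnegative functions $m^\sharp,e$ on $[0,1]$ such that, for an absolute constant $C'$:*

*(i) $I(B;S)\lesssim\varepsilon^2N+\sqrt N\log N$ and $\int_0^1e\lesssim(\varepsilon^{-1}\log N)^{C'}N^{7/8}$.*

*(ii) $m_S\le m^\sharp\le m+\varepsilon^2N$.*

*(iii) The function $G(t)=d+2r^2-t\,m^\sharp(t)$ satisfies $G\ge-e$ and $tG'\ge-3G-2e$.*

*Proof.* In this proof, $\lessapprox$ hides absolute powers of $2\kappa r$, $\varepsilon^{-1}$ and $\log N$.

*Step 1: factorization.* Take a factorization $B=UV^\top$ that gives each factor the square roots of the singular values, and stack $U,V$ into $F$. Define $U_0,V_0,F_0$ from $B_0$ in the same way.

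The matrix $FF^\top$ is twice the positive part of $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. Taking positive parts is a Frobenius contraction. Also, $\|A^{1/2}-A_0^{1/2}\|_F^2\le\|A-A_0\|_*$ for positive semidefinite matrices, where $\|\cdot\|_*$ is the nuclear norm (Powers and Størmer, 1970). After an optimal orthogonal transformation of the columns of $F$,
$$\|F-F_0\|_F^2\le\|(FF^\top)^{1/2}-(F_0F_0^\top)^{1/2}\|_F^2\le4\sqrt r\,\|B-B_0\|_F.$$
We may therefore choose $U,V$ as functions of $B$ with
$$\|U-U_0\|_F^2+\|V-V_0\|_F^2\le\rho^2:=4C_0\sqrt{rN/\varepsilon}.$$

*Step 2: side information.* Define $\eta$ by $\eta^2\rho^2=\varepsilon^2N$, and add a border to $B$:
$$U^\sharp=\begin{pmatrix}U\\\eta I_r\end{pmatrix},\qquad V^\sharp=\begin{pmatrix}V\\\eta I_r\end{pmatrix},\qquad B^\sharp=U^\sharp V^{\sharp\top}=\begin{pmatrix}B&\eta U\\\eta V^\top&\eta^2I_r\end{pmatrix}.$$
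Replace $D_j$ by $D_j\oplus I_r$, and use the identity for the new columns. We work in this enlarged space, where the tangent dimension is $d^\sharp=d+2r^2$. Let $Y_t^\sharp=tB^\sharp+W_t^\sharp$ extend $Y_t$.

Next, let $\widetilde V$ be $V-V_0$ padded with $r$ zero rows, and let $A_j=D_j\oplus(D_j\otimes D_j)$. For $k,l\in[r]$, consider
$$\sum_j\widetilde V_{jk}\widetilde V_{jl}A_j.\tag{15}$$
Its coefficients have absolute sum at most $\rho^2$. Following Maurey's method (Pisier, 1981), sample $q=\lceil\sqrt N\rceil$ independent terms from $\{0,\pm\rho^2A_j\}$, each with mean (15). By the matrix Bernstein inequality (Tropp, 2015), some realization of their average is within $O(\rho^2\sqrt{\log N/q})$ of (15) in operator norm.

Let the label $\ell(B)$ record one such sample for each $(k,l)$. Its entropy is at most $r^2q\log(2J+1)$. Two matrices with the same label have sums (15) whose difference has norm $\lessapprox N^{1/4}$.

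Let $S$ consist of $\ell$ and the border of $Y^\sharp$ over $[0,1]$. Let $\mathcal F_t$ be generated by $\ell$ and $(Y_u^\sharp)_{u\le t}$, and write $\mathrm E_t$ for expectation given $\mathcal F_t$. Define
$$H=B^\sharp-\mathrm E_tB^\sharp,\qquad m^\sharp(t)=\mathrm E|H|^2.$$
The border of $B^\sharp$ is within squared distance $\varepsilon^2N$ of a fixed matrix. This proves (ii) and, by Lemma C.2, the information bound in (i).

*Step 3: posterior covariances.* Put
$$\widehat U=\mathrm E_tU^\sharp,\qquad\widehat V=\mathrm E_tV^\sharp,\qquad\Psi=U^\sharp-\widehat U,\qquad\Phi=V^\sharp-\widehat V.$$
From now on, $P_U,P_V,\mathsf P,\mathsf Q,\Pi$ refer to $(\widehat U,\widehat V)$. With $\Xi=\Psi\Phi^\top-\mathrm E_t\Psi\Phi^\top$,
$$H=\Psi\widehat V^\top+\widehat U\Phi^\top+\Xi.\tag{16}$$
We have the deterministic bounds
$$|H|\lessapprox N^{1/2},\qquad\|\Psi\|_F,\|\Phi\|_F\lessapprox N^{1/4},\qquad\|\widehat U^+\|,\|\widehat V^+\|\le\eta^{-1}\lessapprox N^{-1/4}.$$

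Let $\mathsf C$ be the conditional covariance of $H$. Lemma C.2 gives $(m^\sharp)'=-\mathrm E\|\mathsf C\|_{\rm HS}^2$, so
$$\int_0^1\mathrm E\|\mathsf C\|_{\rm HS}^2\,dt\lessapprox N,\qquad\int_0^1\mathrm E\|\mathsf C\|\,dt\lessapprox N^{1/2}.\tag{17}$$
Since $\eta\Psi$ and $\eta\Phi^\top$ are blocks of $H$, the conditional covariance of $(\Psi,\Phi)$ is a compression of $\eta^{-2}\mathsf C$.

For a random matrix depending on $t$, write $[\![A]\!]=(\int_0^1\mathrm E\|A\|_F^2\,dt)^{1/2}$, and define $[\![A]\!]_{\rm op}$ with the operator norm. By (17) and Lemma C.3(a),
$$
\begin{gathered}
[\![P_U\Psi]\!],\ [\![P_V\Phi]\!]\lessapprox1,\\
[\![P_U\Xi]\!],\ [\![\Xi P_V]\!],\ [\![\mathsf P(HP_V)]\!],\ [\![\mathsf Q(P_UH)]\!]\lessapprox N^{1/4}.
\end{gathered}\tag{18}
$$
For the last two terms we used that $HP_V$ is in the range of $\mathsf Q$ and $P_UH$ is in the range of $\mathsf P$.

*Step 4: the product term.* A prime will denote an independent draw from the posterior given $\mathcal F_t$. Put $\omega(t)=\mathrm E|\Psi\Phi^\top|^2$. We claim that
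$$[\![\mathsf Q\Xi]\!]\lessapprox N^{1/4},\qquad[\![\mathsf P\Xi]\!]\lessapprox N^{3/8},\qquad\int_0^1\big|\omega(t)-\mathrm E|\Psi\Phi'^\top|^2\big|\,dt\lessapprox N^{3/4}.\tag{19}$$
Conditional centering reduces second moments, so for the first two bounds it suffices to treat $\Psi\Phi^\top$ in place of $\Xi$.

For matrices $\Phi,M$ with rows $\phi_j^\top,\mu_j^\top$, define
$$\Gamma(\Phi,M)=\sum_j\phi_j\mu_j^\top\otimes D_j,\qquad\text{so that}\quad\|\Gamma(\Phi,M)\|\le\kappa\|\Phi\|_F\|M\|_F.$$
Let $\lambda=N^{-1/2}$ and $t\ge\lambda$. The border increment over $[t-\lambda,t]$ reveals $V+\Theta/(\eta\sqrt\lambda)$, where $\Theta$ is a standard Gaussian matrix independent of $\mathcal F_{t-\lambda}$. After padding $\Theta$ with zero rows, we obtain
$$\Phi=-(\Theta-\mathrm E_t\Theta)/(\eta\sqrt\lambda).$$

For symmetric matrices $K_j$ of order at most $2N$ and independent standard Gaussians $\gamma_j$, we have $\mathrm E\|\sum_j\gamma_jK_j\|^2\lesssim\|\sum_jK_j^2\|\log N$ (Tropp, 2015). Apply this to each block of $\Gamma(\Theta,M_{t-\lambda})$ and use Jensen's inequality. For every adapted process $M_t$, this gives
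$$\mathrm E\|\Gamma(\Phi,M_t)\|^2\lesssim\frac{\log N}{\eta^2\lambda}\mathrm E\|M_{t-\lambda}\|_F^2+\rho^2\mathrm E\|M_t-M_{t-\lambda}\|_F^2.\tag{20}$$

We use (20) for $M_t=\mathrm E_t\widetilde V$ and for $O_t=\widehat V(\widehat V^\top\widehat V)^{-1/2}$. The first is a martingale bounded by $\rho$, so
$$\int_\lambda^1\mathrm E\|M_t-M_{t-\lambda}\|_F^2\,dt\le\lambda\rho^2.$$
The polar factor is $\eta^{-1}$-Lipschitz on the convex set of matrices with bottom block $\eta I_r$. The increments of $O_t$ are therefore at most $\eta^{-1}$ times those of $M_t$. Using the trivial bound for $t<\lambda$, we find
$$[\![\Gamma(\Phi,M)]\!]_{\rm op}\lessapprox N^{1/4},\qquad[\![\Gamma(\Phi,O)]\!]_{\rm op}\lessapprox1.\tag{21}$$
By (14), $|\mathsf Q(\Psi\Phi^\top)|\le\|\Gamma(\Phi,O)\|\,\|\Psi\|_F$. This proves the first bound in (19).

For the second, let $\tilde v_j^\top$ be the rows of $\widetilde V$ and put $w_j=\mathrm E_t\|\tilde v_j\|^2$. By (14) and $\|\phi_j\|^2\le2\|\tilde v_j\|^2+2w_j$,
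$$|\mathsf P(\Psi\Phi^\top)|^2\le2\sum_j(\|\tilde v_j\|^2-w_j)\|P_UD_j\Psi\|_F^2+4\sum_jw_j\|P_UD_j\Psi\|_F^2.$$
Since $(a^\top D_jb)^2=(a\otimes a)^\top(D_j\otimes D_j)(b\otimes b)$, the label makes the first sum $\lessapprox N^{1/4}\|\Psi\|_F^2\lessapprox N^{3/4}$. The second sum has conditional mean $O(\rho^2\eta^{-2}\|\mathsf C\|)$, which is controlled by (17).

For the third, note that $|\Psi\Phi^\top|^2$ is the quadratic form of $\Gamma(\Phi,\Phi)$ at $\operatorname{vec}\Psi$. Since $\widetilde V=\Phi+M$,
$$\Gamma(\Phi,\Phi)-\Gamma(\Phi',\Phi')=\Gamma(\widetilde V,\widetilde V)-\Gamma(\widetilde V',\widetilde V')-\Gamma(\Phi-\Phi',M)-\Gamma(M,\Phi-\Phi').$$
By the label and (21), the right side has $[\![\cdot]\!]_{\rm op}\lessapprox N^{1/4}$. Multiplying by $\|\Psi\|_F^2\lessapprox N^{1/2}$ completes the proof of (19).

*Step 5: antisymmetry.* Let $\Lambda=\mathsf P-\mathsf Q$. Given $\ell$, this is a bounded Lipschitz function of the sufficient statistic $y=Y_t^\sharp/\sqrt t=\sqrt tB^\sharp+Z^\sharp$. After conditional centering given $(\ell,y)$, the variable $\Lambda Z^\sharp-\operatorname{div}\Lambda$ becomes $-\sqrt t\,\Lambda H$. Lemma C.1 with $\xi=0$ thus gives
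$$t\,\mathrm E|\Lambda H|^2\le\mathrm E\operatorname{tr}\Lambda^2+\mathrm E\tau(\Lambda).\tag{22}$$

Differentiating the posterior gives $\partial_b\widehat U=\sqrt t\,\mathrm E_t(\Psi\langle H,e_b\rangle)$, and likewise for $\widehat V$. Writing $\dot\Lambda[\Psi,\Phi]=\dot{\mathsf P}[\Psi]-\dot{\mathsf Q}[\Phi]$, we get
$$\mathrm E\tau(\Lambda)=t\,\mathrm E\langle\dot\Lambda[\Psi,\Phi]H',\dot\Lambda[\Psi',\Phi']H\rangle.\tag{23}$$

By (16),
$$H=HP_V+(\widehat U\Phi^\top+\Xi)(I-P_V)=P_UH+(I-P_U)(\Psi\widehat V^\top+\Xi).$$
Consequently,
$$
\begin{aligned}
\widehat U^+\mathsf PH-\Phi^\top&=\widehat U^+\mathsf P(HP_V+\Xi-\Xi P_V)-\Phi^\top P_V,\\
(\mathsf QH)\widehat V^{+\top}-\Psi&=\{\mathsf Q(P_UH+\Xi-P_U\Xi)\}\widehat V^{+\top}-P_U\Psi.
\end{aligned}
$$
By (18) and (19), both right sides have $[\![\cdot]\!]\lessapprox N^{1/8}$. Now apply Lemma C.3(c) conditionally on $(\mathcal F_t,H')$. By (17), its error terms have $[\![\cdot]\!]\lessapprox N^{1/4}$. Together these estimates give
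$$\big[\!\big[\dot\Lambda[\Psi,\Phi]H'-(\Psi\Phi'^\top-\Psi'\Phi^\top)\big]\!\big]\lessapprox N^{3/8}.$$

The leading term has norm $\lessapprox N^{1/2}$ and changes sign when the two draws are exchanged. Up to errors whose absolute integrals over $[0,1]$ are $\lessapprox N^{7/8}$, equation (23) therefore becomes
$$\mathrm E\tau(\Lambda)=-t\,\mathrm E|\Psi\Phi'^\top-\Psi'\Phi^\top|^2=-2t\,\mathrm E|\Psi\Phi'^\top|^2=-2t\omega.\tag{24}$$
The second equality uses Lemma C.3(d) and (17), and the third uses (19).

*Step 6: conclusion.* We have $0\preceq\Lambda^2\preceq\Pi$ and, by Lemma C.3(a),
$$\operatorname{tr}(\Pi-\Lambda^2)=2\|\mathsf P\mathsf Q\|_{\rm HS}^2-r^2\lesssim1.$$
Thus $\operatorname{tr}\Lambda^2\le d^\sharp$ and $\mathrm E|\Pi H|^2\le\mathrm E|\Lambda H|^2+O(\mathrm E\|\mathsf C\|)$. By (16), $\mathrm E|\Pi H|^2\ge m^\sharp-\omega$. Combining these facts with (17), (22) and (24) gives
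$$t(m^\sharp-\omega)\le d^\sharp-2t\omega+e$$
for some $e\ge0$ with $\int_0^1e\lessapprox N^{7/8}$. Equivalently, $t\omega\le G+e$, and in particular $G\ge-e$.

Finally, $\|\mathsf C\|_{\rm HS}^2\ge\{\operatorname{tr}(\Pi\mathsf C)\}^2/d^\sharp$ and $x^2/d^\sharp\ge2x-d^\sharp$. Hence
$$tG'=-t\,m^\sharp+t^2\mathrm E\|\mathsf C\|_{\rm HS}^2\ge-t\,m^\sharp+2t(m^\sharp-\omega)-d^\sharp=-G-2t\omega\ge-3G-2e.\qquad\square$$
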